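# The Price of Dropping Late Gradients: Tight Bounds for Partial Collectives with Worst-Case Stragglers

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial allreduce completes once $Q$ of $P$ processes have contributed. Eager-SGD applies the late gradients afterwards, and its convergence bound depends on their staleness. We determine what is achievable if they are dropped instead, when a worst-case scheduler chooses up to $S=P-Q\ge1$ late processes per round after seeing the data.

Consider $L$-smooth objectives with initial gap $\Delta$ and unbiased gradients with second moment at most $M^2\le L\Delta$. Once $T$ exceeds a fixed polynomial in $P$ and $L\Delta/M^2$, the optimal expected squared gradient norm after $T$ rounds is
$$\Theta\left(\frac{M^2S^2}{P\,\min\{P,\;S+\ln T\}}\right).$$
The lower bound holds for every $T$ and every randomized algorithm. The matching algorithm reads the delivered gradients individually. As $T\to\infty$, the error approaches a floor, which equals $(\pi^2/6+o(1))M^2(S/P)^2$ as $S/P\to0$. The same bounds hold when $S$ arbitrary vectors are anonymously inserted into each round.

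## 1 Motivation

Li, Ben-Nun, Di Girolamo, Alistarh and Hoefler [1] use partial collectives to train neural networks on unbalanced workloads. Their analysis of eager-SGD rests on two quantitative guarantees. Each round accepts a quorum of at least $Q$ updates, and a rejected update is kept and accepted within $\tau$ rounds. The resulting iteration bound grows with $\tau$.

It is natural to try to improve this result by keeping the quorum and eliminating stale gradients. A late process could then abandon its mini-batch, and $\tau$ would disappear. If lateness is independent of the data, this works, because the delivered gradients are still unbiased [2, 3].

However, the main source of imbalance identified in [1] is the data itself. A process is late because it drew long videos or long sentences, so the delivered average is biased. The question is whether a better algorithm can remove the bias. It has useful information to work with, since the quorum holds in *every* round, including rounds with very unusual samples.

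We answer this question for smooth objectives and gradients with bounded second moment, assuming $M^2\le L\Delta$ and a scheduler constrained only by the quorum. Write $\rho=S/P$. We prove the following.

- **The optimal error.** For $T\ge(PL\Delta/M^2)^{13}$, we determine the minimax error up to absolute constants (Theorem 1). It has order $\rho M^2$ until $\ln T$ reaches $S$, then decays as $1/\ln T$, and levels off at order $\rho^2M^2$. One dropped gradient per round already rules out convergence.
- **The sharp floor.** With unlimited rounds, the error is $(\pi^2/6+o(1))\rho^2M^2$ as $\rho\to0$ (Theorem 2). This includes $S=1$.
- **Anonymous faulty workers.** Both results extend to insertions. The closest earlier lower bound, due to Karimireddy, He and Jaggi [4], has order $\rho$ and requires $S\gtrsim\log T$. We determine what happens beyond that range.

## 2 Partial Collectives without Stale Gradients

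### 2.1 System Model

Fix $1\le Q<P$, and put $S=P-Q$ and $\rho=S/P$. We use the assumptions of [1].

**Assumption 1 (Loss Function).** The function $f:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, and $f(0)-\inf f\le\Delta$.

**Assumption 2 (Gradients).** For every $w$, we have $\mathbb E\,G(w,\xi)=\nabla f(w)$ and $\mathbb E\|G(w,\xi)\|^2\le M^2$.

Throughout, we assume $\Gamma:=L\Delta/M^2\ge1$. Round $t$ has three parts.

- **(Invocation)** The algorithm chooses $w_t$. Each process $i$ computes $G(w_t,\xi_t^i)$ on a fresh independent sample.
- **(Scheduling)** A scheduler drops at most $S$ gradients. It may be randomized and may inspect everything up to and including this round.
- **(Response)** The algorithm receives each remaining gradient, with its process index. Dropped gradients are lost.

The response is that of a partial allgather, so our lower bounds also apply when only the sum is returned.

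The algorithm knows all parameters and outputs a point $\hat w$ after $T$ rounds. Define
$$R(T)=\inf_{\text{algorithms}}\ \sup_{d,\,f,\,G,\,\text{scheduler}}\mathbb E\|\nabla f(\hat w)\|^2 .$$
This quantity is nonincreasing in $T$ and at most $M^2$. We denote its limit by $R(\infty)$.

### 2.2 From Couplings to Lower Bounds

The *distance* between two vectors is the number of coordinates in which they differ. We write $D^P$ for the law of $P$ independent draws from $D$. The following lemma is a form of Le Cam's two-point method.

**Lemma 1.** *Let $D_+,D_-$ be finitely supported laws on $\mathbb R$ with means $\pm g$, where $g>0$, and second moments at most $M^2-4g^2$. Suppose $D_+^P$ and $D_-^P$ have a coupling whose distance exceeds $S$ with probability at most $\eta$. Then $R(T)\ge g^2(1-T\eta)$.*

*Proof.* Define $h$ by $h(0)=0$ and $h'(w)=\max\{-g,\min\{g,Lw\}\}$. Set $f_\pm(w)=h(w)\pm gw$. These functions are $L$-smooth, vanish at zero, and are bounded below by $-g^2/(2L)\ge-\Delta$. The gradient $G=h'(w)+X$, with $X\sim D_\pm$, is unbiased for $f_\pm$ and satisfies
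$$\mathbb EG^2=\operatorname{Var}X+(h'(w)\pm g)^2\le M^2.$$

Given the noise vector of a round, the scheduler draws its partner from the coupling. If they differ in at most $S$ coordinates, it drops those coordinates. Otherwise it drops nothing.

Run the two instances with coupled noise and the same algorithmic randomness. With probability at least $1-T\eta$, all responses agree, and hence so do the outputs. Since $f_+'(w)^2+f_-'(w)^2\ge2g^2$ for every $w$, one instance has the claimed error. ∎

## 3 Indistinguishable Workloads

### 3.1 Rare Gradients with a Small Bias

A scheduler can hide rare gradients completely only while no round contains more than $S$ of them. To last longer, it can deliver most of them and hide only a small bias in their signs.

**Lemma 2.** *Let $m\le\ell$ and $S\le\ell$, and put $\beta=S/(8\ell)$. Then $m$ independent signs of mean $\beta$ and $m$ independent signs of mean $-\beta$ can be coupled at distance at most $S$.*

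*Proof.* Let $\omega=1/(8\ell)$ and $p\in[1/4,3/4]$. Let $\nu_i$ be the product law in which the first $i$ signs are positive with probability $p+\omega$, and the others with probability $p$.

To turn $\nu_{i-1}$ into $\nu_i$, take mass $\omega\nu_{i-1}(x)/(1-p)$ from each $x$ with $x_i=-1$, and flip that coordinate. Perform these moves for all $i$ simultaneously, starting from $\nu_0$. The mass leaving $x$ is at most
$$4m\omega(1+4\omega)^m\nu_0(x)\le\tfrac12e^{1/2}\nu_0(x)<\nu_0(x).$$
The moves are therefore feasible, and they couple $\nu_0$ with $\nu_m$ at distance at most one. Composing $S$ such couplings takes $p$ from $(1-\beta)/2$ to $(1+\beta)/2$. ∎

**Lemma 3.** *For every $T\ge1$,*
$$R(T)\ge\frac{M^2S^2}{3072\,P\min\{P,\;S+\ln T\}}.$$

*Proof.* Put $\ell=\min\{P,\max\{S,\lceil\log_2(2T)\rceil\}\}$ and $p=\ell/(6P)$. Choose $A>0$ with $A^2p=M^2/2$. Under $D_\pm$, a sample is zero with probability $1-p$. Otherwise it is $A$ times a sign of mean $\pm S/(8\ell)$. The means are $\pm g$, where
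$$g^2=\frac{M^2S^2}{768P\ell},$$
so the moment condition of Lemma 1 holds.

Give both vectors the same nonzero positions. When there are at most $\ell$ such positions, couple their signs by Lemma 2. This always succeeds if $\ell=P$. Otherwise it fails with probability at most
$$\binom P\ell p^\ell\le(e/6)^\ell\le2^{-\ell}\le\frac1{2T}.$$
Thus $R(T)\ge g^2/2$. Finally, $\ell\le2\min\{P,S+\ln T\}$. ∎

### 3.2 The Extremal Noise Distribution

The sharp constant requires a richer distribution. Both sides of the argument are governed by
$$\psi(z)=\frac z{e^z-1},\qquad\psi(0)=1,\qquad\int_0^\infty\psi(z)\,dz=\frac{\pi^2}6 .$$

For a finite set $\Omega$ and $U\subseteq\Omega^P$, let $\partial U$ be the set of points outside $U$ at distance one from $U$. We use two classical results.

- **(Coupling criterion [5])** If $\nu'(U)\le\nu(U\cup\partial U)$ for all $U$, then the laws $\nu,\nu'$ can be coupled at distance at most one.
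- **(Isoperimetry [6])** If every point of $\Omega$ has $D$-probability at least $a_0>0$, then $\nu=D^P$ satisfies $\nu(\partial U)\ge c(a_0)P^{-1/2}\min\{\nu(U),1-\nu(U)\}$ for all $U$, where $c(a_0)>0$.

**Lemma 4.** *Let $Y$ be a symmetric, nonconstant random variable with law $D$ and finite support $\Omega$. Suppose that*
$$\mathbb E(Y-z)_+<\psi(z)\qquad\text{for all }z\ge0.\tag{1}$$
*Put $D_\gamma(a)=(1+\gamma a)D(a)$. There are $\gamma_0>0$ and $P_0$, depending only on $Y$, such that $D_\gamma^P$ and $D_{\gamma+1/P}^P$ can be coupled at distance at most one whenever $|\gamma|\le\gamma_0$ and $P\ge P_0$.*

*Proof.* We build an approximate transport with spare capacity, and then use isoperimetry to absorb its error. Constants in this proof depend only on $Y$. We keep $\gamma_0$ and $1/P_0$ small enough that all probabilities $D_\gamma(a)$ and $D_{\gamma+1/P}(a)$ are bounded away from zero.

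Let $y_\gamma(a)=a/(1+\gamma a)$, so that $D_{\gamma+1/P}=D_\gamma\cdot(1+y_\gamma/P)$. For a law $q$ on $\Omega$, put $z=z(q,\gamma)=\mathbb E_q\,y_\gamma$.

*Step 1: transport rates.* We construct nonnegative Lipschitz functions $k_{ab}(q,\gamma)$ such that
$$\mathrm{Out}=\sum_{a,b}k_{ab}\,q(a)D_\gamma(b),\qquad\mathrm{In}=\sum_{a,b}k_{ab}\,D_\gamma(a)q(b)$$
satisfy, for some $c>0$,
$$\mathrm{Out}-\mathrm{In}=e^z-1,\qquad\mathrm{In}\le1-c.\tag{2}$$
We first do this near each point $(q_0,0)$.

Suppose $q_0=D$. Put $m_1=\mathbb EY_+$, and note that $\mathbb E_{D_\gamma}(y_\gamma)_+=\mathbb E_{D_\gamma}(y_\gamma)_-=m_1$. Set
$$k_{ab}=\frac{y_\gamma(a)_+\,y_\gamma(b)_-}{m_1\psi(z)}.$$
Then $\mathrm{Out}-\mathrm{In}=z/\psi(z)=e^z-1$. At $(D,0)$ we have $\mathrm{In}=m_1<1$, by (1).

Suppose $q_0\ne D$. Let $a$ maximize and $b$ minimize $\varphi=q_0/D$. Put $\chi=\varphi(b)/\varphi(a)<1$ and $z_0=z(q_0,0)$. We claim that
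$$\chi<e^{-|z_0|}.\tag{3}$$
This is immediate for $z_0=0$. For $z_0>0$, write $e_0=\mathbb E_D(Y-z_0)_+$. Then
$$\varphi(a)e_0\ge\mathbb E_{q_0}(Y-z_0)_+=\mathbb E_{q_0}(z_0-Y)_+\ge\varphi(b)(z_0+e_0).$$
By (1),
$$\chi\le\frac{e_0}{z_0+e_0}<\frac{\psi(z_0)}{z_0+\psi(z_0)}=e^{-z_0}.$$
The case $z_0<0$ is symmetric.

Near $(q_0,0)$, the quantity $\Xi=q(a)D_\gamma(b)-q(b)D_\gamma(a)$ is bounded away from zero and positive. Set
$$k_{ab}=(e^z-1)_+/\Xi,\qquad k_{ba}=(1-e^z)_+/\Xi,$$
and set all other rates to zero. Again $\mathrm{Out}-\mathrm{In}=e^z-1$. At $(q_0,0)$, the value of $\mathrm{In}$ is $(e^{z_0}-1)\chi/(1-\chi)$ if $z_0\ge0$, and $(1-e^{z_0})/(1-\chi)$ otherwise. Both are below one by (3).

Each $(q_0,0)$ thus has a neighborhood with a Lipschitz solution of (2). By compactness, finitely many of these neighborhoods cover all $(q,\gamma)$ with $|\gamma|\le\gamma_0$, for some $\gamma_0>0$. The conditions (2) are preserved by convex combinations, so a Lipschitz partition of unity gives the required rates.

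*Step 2: an approximate transport.* Write $\nu=D_\gamma^P$ and $\nu'=D_{\gamma+1/P}^P$. Let $q_x$ be the empirical law of $x\in\Omega^P$. For each $i$ and $b$, send mass
$$\frac1P\,\nu(x)D_\gamma(b)\,k_{x_ib}(q_x,\gamma)$$
from $x$ to the point $x^{i\to b}$ obtained by replacing $x_i$ with $b$.

The total outflow from $x$ is $\operatorname{out}(x)=\nu(x)\mathrm{Out}(q_x,\gamma)$. For the inflow, use $\nu(x^{i\to a})D_\gamma(x_i)=\nu(x)D_\gamma(a)$. Changing one coordinate changes the rates by $O(1/P)$, so
$$\operatorname{in}(x)=\nu(x)\bigl(\mathrm{In}(q_x,\gamma)+O(1/P)\bigr).$$
Also,
$$\frac{\nu'(x)}{\nu(x)}=\prod_i\left(1+\frac{y_\gamma(x_i)}P\right)=e^{z(q_x,\gamma)}+O(1/P).$$
By (2), the residual $\operatorname{res}=\nu'-\nu-\operatorname{out}+\operatorname{in}$ satisfies $|\operatorname{res}(x)|\le O(1/P)\,\nu(x)$. Its total mass is zero.

*Step 3: removing the error.* For any $U$, we have $\operatorname{res}(U)=-\operatorname{res}(U^c)$. Isoperimetry then gives
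$$|\operatorname{res}(U)|\le O(1/P)\min\{\nu(U),1-\nu(U)\}\le O(P^{-1/2})\,\nu(\partial U).$$
All flow leaving $U$ enters $\partial U$. Therefore
$$\nu'(U)-\nu(U)\le\sum_{x\in\partial U}\operatorname{in}(x)+\operatorname{res}(U)\le\bigl(1-c+O(P^{-1/2})\bigr)\nu(\partial U).$$
For large $P$, the coupling criterion applies. ∎

**Lemma 5.** *As $\rho\to0$, we have $R(\infty)\ge(\pi^2/6-o(1))\rho^2M^2$.*

*Proof.* Fix $Y$ as in Lemma 4, and put $m_2=\mathbb EY^2$. For small $\rho$, we have $\rho/2\le\gamma_0$ and $P\ge1/\rho\ge P_0$. Composing $S$ couplings from that lemma couples $D_{-\rho/2}^P$ and $D_{\rho/2}^P$ at distance at most $S$.

The laws $D_{\pm\rho/2}$ have means $\pm\rho m_2/2$ and, by symmetry, second moment $m_2$. Scale them by $M/\sqrt{m_2+\rho^2m_2^2}$. Lemma 1, with $\eta=0$, gives
$$R(\infty)\ge\frac{m_2}{4(1+\rho^2m_2)}\,\rho^2M^2.$$

It remains to make $m_2$ approach $2\pi^2/3$. The function $\psi(z)=\frac z2\coth\frac z2-\frac z2$ is convex, tends to zero at $+\infty$, and satisfies $\psi(-z)=\psi(z)+z$. Hence $\Pr(Y^*>z)=-\psi'(z)$ defines a symmetric random variable, with
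$$\mathbb E(Y^*-z)_+=\psi(z),\qquad\mathbb E(Y^*)^2=4\int_0^\infty\psi=\frac{2\pi^2}3.$$
Take $Y=(1-\varepsilon)\mathbb E[Y^*\mid\mathcal F]$, where $\mathcal F$ is generated by a finite symmetric partition of the line. Jensen's inequality gives $\mathbb E(Y-z)_+\le(1-\varepsilon)\psi(z)$ for $z\ge0$, so (1) holds. Refining the partition and letting $\varepsilon\to0$ gives $m_2\to2\pi^2/3$. ∎

## 4 Count-SGD Algorithm

The matching algorithm estimates each coordinate of the gradient from $n$ rounds at the same point. Let $X$ denote that coordinate, with mean $\mu$, variance $\sigma^2$ and tail $p(x)=\Pr(X>x)$.

Let $N_t(x)$ count the values above $x$ among all $P$ samples of round $t$. Let $V_t(x)$ count those that are delivered. Then $N_t(x)\sim\mathrm{Bin}(P,p(x))$, and the quorum guarantees
$$N_t(x)-S\le V_t(x)\le N_t(x).\tag{4}$$
We compare the whole distribution of the observed counts with a binomial law. Define
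$$B_p(k)=\Pr(\mathrm{Bin}(P,p)\ge k),\qquad H_x(k)=\tfrac1n\#\{t:V_t(x)\ge k\},\qquad\delta=n^{-1/3},$$
and
$$I(x)=\{p\in[0,1]:\ B_p(k+S)-\delta\le H_x(k)\le B_p(k)+\delta\ \text{ for all }k\in\mathbb Z\}.$$
Since $B_p(k)$ is continuous and nondecreasing in $p$, this set is empty or a closed interval.

> **Algorithm 1: Count-SGD**, with cutoff $p_0\in(0,1/4]$.
>
> Set $n=\lfloor\sqrt T\rfloor$ and $w_0=0$. For $j=0,\dots,n-1$:
>
> 1. Run $n$ rounds at $w_j$.
> 2. For each coordinate and threshold $x$, compute $I(x)=[u,v]$. Set $\hat p(x)=0$ if $I(x)$ is empty or $u<p_0$. Otherwise, set $\hat p(x)=1$ if $v>1-p_0$, and $\hat p(x)=(u+v)/2$ if not.
> 3. Set that coordinate of $\hat g_j$ to $\hat\mu=\int_0^\infty\hat p(x)\,dx-\int_{-\infty}^0(1-\hat p(x))\,dx$.
> 4. Set $w_{j+1}=w_j-\hat g_j/L$.
>
> Output a uniformly random point among $w_0,\dots,w_{n-1}$.

The function $\hat p$ changes only at delivered values, so the integrals are finite sums.

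## 5 Correctness and Convergence Guarantees

### 5.1 Estimation Error

Call a pair $0\le u\le v\le1$ *compatible* if
$$B_v(k+S)\le B_u(k)+2\delta\qquad\text{for all }k\in\mathbb Z.$$
The endpoints of $I(x)$ are compatible. If $(u,v)$ is compatible, then so is $(u,v')$ for $v'\in[u,v]$. Exchanging successes and failures shows that $(1-v,1-u)$ is also compatible.

For a compatible pair and a nondecreasing function $F$ on $\mathbb Z$,
$$\mathbb EF(\mathrm{Bin}(P,v)-S)\le\mathbb EF(\mathrm{Bin}(P,u))+2\delta\,(F(P)-F(0)).\tag{5}$$
Indeed, the difference of the expectations is $\sum_k(F(k)-F(k-1))(B_v(k+S)-B_u(k))$, and only terms with $1\le k\le P$ can be positive.

A nondecreasing function $W$ on $[p_0,1/2]$ is a *width bound* if $W(p_0)\le p_0$ and, for every $s\in[p_0,1/2]$, each compatible pair with $u\le s$ satisfies $v-u\le W(s)$.

Put $\bar p(x)=\min\{p(x),1-p(x)\}$. Chebyshev's inequality gives $\bar p(x)\le\sigma^2/(x-\mu)^2$.

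**Lemma 6.** *Let $n\ge64$ and let $W$ be a width bound. Then*
$$\mathbb E(\hat\mu-\mu)^2\le\left(\frac J2+6\sigma\sqrt{p_0}\right)^2+\zeta_n\sigma^2,$$
*where $J=\int_{\{\bar p\ge p_0\}}W(\bar p(x))\,dx$ and $\zeta_n=2nP^2e^{-n^{1/3}/4}$.*

*Proof.* Let $\mathcal E$ be the event that, for all $x$ and $k$, the fraction of rounds with $N_t(x)\ge k$ is within $\delta$ of $B_{p(x)}(k)$. On $\mathcal E$, (4) implies $p(x)\in I(x)=[u,v]$.

If $u<p_0$, then $v<2p_0\le1/2$, so $|\hat p-p|=\bar p\le2p_0$. The case $v>1-p_0$ is symmetric. In the remaining case, $\bar p\ge p_0$, and either $u\le\bar p$ or $1-v\le\bar p$. Thus $|\hat p-p|\le W(\bar p)/2$. On $\mathcal E$ we obtain
$$|\hat\mu-\mu|\le\int|\hat p-p|\le\frac J2+\int\min\left\{2p_0,\frac{\sigma^2}{y^2}\right\}dy\le\frac J2+6\sigma\sqrt{p_0}.$$

Next, $\hat\mu$ always lies between the smallest and largest of the $nP$ samples $X_{t,i}$. Above the largest, (4) gives $0\in I(x)$, so $\hat p=0$. Below the smallest, it gives $v=1$, which forces $u\ge p_0$ and $\hat p=1$.

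The Dvoretzky–Kiefer–Wolfowitz–Massart inequality [7] states that an empirical distribution function of $m$ i.i.d. samples has uniform error greater than $y$ with probability at most $2e^{-2my^2}$. For $1\le k\le P$, it applies to the events $N_t(x)\ge k$, which say that the $k$-th largest value of round $t$ exceeds $x$.

Fix $t$. If $\mathcal E$ fails, the other $n-1$ rounds have a deviation greater than $\delta-1/n\ge\delta/2$. That event is independent of round $t$ and has probability at most $2Pe^{-n^{1/3}/4}$. Hence
$$\mathbb E[(\hat\mu-\mu)^2\mathbf 1_{\mathcal E^c}]\le\sum_{t,i}\mathbb E[(X_{t,i}-\mu)^2\mathbf 1_{\mathcal E^c}]\le\zeta_n\sigma^2.\qquad∎$$

We now apply (5) with three test functions. Exponential test functions extract information from rounds with unusually large counts.

**Lemma 7.** *Let $n\ge64$ and $\delta\le\rho$. In each case below, a cutoff independent of the law of $X$ gives $\mathbb E(\hat\mu-\mu)^2\le(\alpha+\zeta_n)\sigma^2$.*

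- *(a) If $\rho\le1/12$, one can take $\alpha=147\rho$.*
- *(b) If a real number $\ell$ satisfies $10^6S\le\ell\le P$ and $2\delta e^{33\ell}\le1$, one can take $\alpha=330^2S^2/(P\ell)$.*
- *(c) Put $\Lambda=\ln(1+\rho^{-4})$. If $\rho$ is sufficiently small and $2\delta e^{\Lambda P}\le\rho^2$, one can take $\alpha=(\pi^2/6+o(1))\rho^2$, where $o(1)$ depends only on $\rho$ and vanishes as $\rho\to0$.*

*Proof.* **(a)** Taking $F(k)=k$ in (5) shows that every compatible pair satisfies
$$v-u\le\rho+2\delta\le3\rho.\tag{6}$$
Use $p_0=3\rho$ and $W\equiv3\rho$. Chebyshev's inequality gives $J\le2\sigma\sqrt{3\rho}$, and Lemma 6 gives the claim.

For the other parts, write $\theta=e^\lambda-1$ for $\lambda>0$. We use $\mathbb Ee^{\lambda\mathrm{Bin}(P,p)}=(1+\theta p)^P$ and the elementary inequality
$$v-u\le\left(v+\frac1\theta\right)\ln\frac{1+\theta v}{1+\theta u}.\tag{7}$$

**(b)** Put
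$$\kappa=\ell/P,\qquad p_0=\rho^2/\kappa,\qquad W(s)=81\rho\min\{1,(s/\kappa)^{2/3}\}.$$
For $s\ge p_0$, we have $W(s)/s\le81(S/\ell)^{1/3}<1$. In particular, $W(p_0)\le p_0$.

Let $(u,v)$ be compatible with $u\le s$. If $s\ge\kappa$, then (6) gives $v-u\le W(s)$, so suppose $s<\kappa$. It suffices to treat $v\le2s$. Indeed, applying that case to $v'=\min\{v,2s\}$ gives $v'\le s+W(s)<2s$, and hence $v'=v$.

Set
$$r=\kappa/s,\qquad\lambda=1+\tfrac34\ln r,\qquad K=\lfloor4e\ell r^{-1/4}\rfloor.$$
Then $\theta\ge r^{3/4}$. Also $\lambda\le3r^{1/4}$, so $\lambda K\le33\ell$.

Reweighting $\mathrm{Bin}(P,v)$ by $e^{\lambda k}$ gives a binomial law with mean at most $Pve^\lambda\le2e\ell r^{-1/4}$. By Markov's inequality, this law puts at least half its mass on $k\le K$. Applying (5) to $F(k)=e^{\lambda\min\{k,K\}}$ therefore yields
$$\tfrac12e^{-\lambda S}(1+\theta v)^P\le(1+\theta u)^P+2\delta e^{33\ell}\le2(1+\theta u)^P.$$
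The logarithm in (7) is thus at most $\lambda\rho+(\ln4)/P\le3\lambda\rho$. Using $v\le2/r$ and $\lambda\le9r^{1/12}$, we get
$$v-u\le9\lambda\rho\,r^{-3/4}\le81\rho\,r^{-2/3}=W(s).$$
So $W$ is a width bound. Finally,
$$J\le81\rho\int\min\left\{1,\left(\frac{\sigma^2}{\kappa y^2}\right)^{2/3}\right\}dy=\frac{648\rho\sigma}{\sqrt\kappa},$$
and Lemma 6 gives the claim.

**(c)** Put $p_0=\rho^3$. Let $(u,v)$ be compatible, with $u\le s$ and $s\ge p_0$. For $0<\lambda\le\Lambda$, use $F(k)=e^{\lambda k}$. Since $2\delta(e^{\lambda P}-1)\le\lambda P\rho^2$, (5) gives
$$e^{-\lambda S}(1+\theta v)^P\le(1+\theta u)^Pe^{\lambda P\rho^2}.$$
By (7), $v-u\le\rho(1+\rho)(\lambda v+\psi(\lambda))$. Substituting $v\le s+(v-u)$ and rearranging,
$$v-u\le\frac{\rho(1+\rho)}{1-2\Lambda\rho}\,\bigl(\lambda s+\psi(\lambda)\bigr).$$
For $\lambda>\Lambda$, we have $\Lambda s+\psi(\Lambda)=\Lambda(s+\rho^4)\le(1+\rho)\lambda s$. Consequently $v-u\le W(s)$, where
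$$W(s)=\rho'\inf_{\lambda>0}\bigl(\lambda s+\psi(\lambda)\bigr),\qquad\rho'=\frac{\rho(1+\rho)^2}{1-2\Lambda\rho}=(1+o(1))\rho.$$
Also $W(p_0)\le2\rho'\Lambda p_0\le p_0$ for small $\rho$, so $W$ is a width bound.

To bound $J$, choose $\lambda=|x-\mu|/b$ at threshold $x$, for any $b>0$. Since $\int|x-\mu|\,\bar p(x)\,dx\le\sigma^2/2$,
$$J\le\rho'\inf_{b>0}\left(\frac{\sigma^2}{2b}+\frac{\pi^2b}3\right)=\frac{2\pi}{\sqrt6}\,\rho'\sigma.$$
Lemma 6 now gives $\alpha=(\pi\rho'/\sqrt6+6\rho^{3/2})^2$. ∎

### 5.2 Convergence Proof

By smoothness, the update of Algorithm 1 satisfies
$$f(w_{j+1})\le f(w_j)-\frac{\|\nabla f(w_j)\|^2}{2L}+\frac{\|\hat g_j-\nabla f(w_j)\|^2}{2L}.$$
Summing over $j$ gives
$$\mathbb E\|\nabla f(\hat w)\|^2\le\frac{2L\Delta}n+\max_j\mathbb E\|\hat g_j-\nabla f(w_j)\|^2.\tag{8}$$
Conditionally on the past, the samples at $w_j$ are i.i.d., and their coordinate variances sum to at most $M^2$. In each case of Lemma 7, we therefore have
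$$R(T)\le\frac{2L\Delta}n+(\alpha+\zeta_n)M^2.\tag{9}$$

**Theorem 1 (Optimal Error).** *In the model of Section 2.1, with $\Gamma=L\Delta/M^2\ge1$, every $T\ge(P\Gamma)^{13}$ satisfies*
$$R(T)=\Theta\left(\frac{M^2S^2}{P\min\{P,\;S+\ln T\}}\right),$$
*with absolute constants. The lower bound holds for all $T\ge1$, already for convex objectives in one dimension.*

*Proof.* The lower bound is Lemma 3, whose objectives are convex. If $\rho>1/12$, the upper bound follows from $R(T)\le M^2$.

Otherwise, note that $n\ge(P\Gamma)^6\ge64$ and $\delta\le P^{-2}\le\rho$. Set $\ell=\min\{P,(\ln n)/200\}$, so that $2\delta e^{33\ell}\le2n^{-1/6}\le1$. Use Lemma 7(b) if $\ell\ge10^6S$, and Lemma 7(a) otherwise. In both cases,
$$\alpha=O\left(\frac{S^2}{P\max\{S,\ell\}}\right)=O\left(\frac{S^2}{P\min\{P,S+\ln T\}}\right).$$
The other terms of (9) are $2L\Delta/n\le2M^2/P^6$ and $\zeta_nM^2=O(P^2M^2/n)$. Both are $O(\rho^2M^2)$, and so are absorbed. ∎

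**Theorem 2 (Sharp Floor).** *In the same model, as $(P-Q)/P\to0$,*
$$R(\infty)=\left(\frac{\pi^2}6+o(1)\right)M^2\left(\frac{P-Q}P\right)^2,$$
*uniformly in all other parameters.*

*Proof.* The lower bound is Lemma 5. For fixed $P$ and $Q$ with $\rho$ small, the hypotheses of Lemma 7(c) hold for all large $n$. Let $T\to\infty$ in (9). ∎

**Corollary 3 (Anonymous Insertions).** *Suppose instead that the scheduler delivers all $P$ gradients together with $S$ arbitrary vectors, where $1\le S<P$, and that the algorithm sees only the resulting multiset. Both theorems remain true, with $S$ in place of $P-Q$.*

*Proof.* In Lemma 1, insert the other instance's gradients from the coordinates where the coupled vectors disagree, and pad with zeros. The two multisets then coincide whenever the distance is at most $S$.

For the upper bounds, let $V_t(x)$ be the number of received values above $x$, minus $S$. This satisfies (4), which is the only property of the counts that we used. ∎

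### 5.3 Discussion

**Round complexity.** There are absolute constants $c,C>0$ for which Theorem 1 gives the following. If $C\rho^2M^2\le\epsilon\le c\rho M^2$, the number of rounds needed for error $\epsilon$ lies between
$$\exp\left(\frac{cM^2S^2}{P\epsilon}\right)\qquad\text{and}\qquad(P\Gamma)^{13}\exp\left(\frac{CM^2S^2}{P\epsilon}\right).$$
No number of rounds reaches error $c\rho^2M^2$. Count-SGD identifies this limit and is not intended as a practical training method.

**What keeping gradients buys.** Suppose processes may retain rejected gradients, as in eager-SGD. Hold $w_j$ fixed for $n$ rounds. In the last round, let each process propose the average $\bar G^i$ of its $n$ gradients. The average of any $Q$ or more accepted proposals has squared error at most $Q^{-1}\sum_{i=1}^P\|\bar G^i-\nabla f(w_j)\|^2$. By (8), the final error is at most
$$\frac{2L\Delta+PM^2/Q}{\lfloor\sqrt T\rfloor}.$$
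Thus, under the same quorum guarantee, retaining gradients gives polynomial convergence, while dropping them prevents convergence.

**Scope.** The lower bounds concern the worst scheduler allowed by a quorum guarantee. We do not claim that the scheduler of Lemma 5 arises from per-sample running times. A particular collective may also guarantee more. For example, the majority allreduce of [1] waits for an initiator chosen independently of the data, whose fresh gradient is unbiased.

## 6 Related Work

**Distributed training.** Chen et al. [2] discard stragglers using backup workers, and Dutta et al. [3] analyze the resulting trade-off between error and running time. Mishchenko et al. [8] and Dahan et al. [9] prove convergence under data-dependent delays for methods that eventually use the late gradients. Dahan et al. also point out that discarding such gradients biases training. Our bounds determine how much of this bias any algorithm can remove under a quorum guarantee.

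**Robust optimization and estimation.** The closest result is Theorem II of Karimireddy, He and Jaggi [4]. It gives a lower bound proportional to the faulty fraction for permutation-invariant optimization of strongly convex objectives, provided there are at least $4(1+\log T)$ faulty workers. The idea of hiding rare large values is classical in robust statistics, and it is the starting point of Lemma 3.

Qiao and Valiant [10] introduced learning from untrusted batches. Aliakbarpour et al. [11] allow corruption both of whole batches and within the remaining batches. Their optimal squared error is linear in the within-batch fraction. Their lower bound requires a positive fraction of wholly corrupted batches, which our model excludes. Inverse-logarithmic rates also arise for Gaussian data that are missing not at random [12], under a different restriction on the missing samples. We know of no earlier publication establishing the rate in Theorem 1 or the constant in Theorem 2.

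**Couplings.** Lemma 2 is an elementary relative of the stochastic orderings of binomial laws studied by Klenke and Mattner [13]. Lemma 4 relies on Strassen's criterion [5] and on the extension of Margulis's isoperimetric inequality by Ahlswede, Gács and Körner [6].

## 7 Conclusions

Against worst-case data-dependent stragglers, a quorum guarantee alone does not allow eager-SGD to dispense with late gradients. Dropping a small fraction $\rho$ of the gradients leaves an error of order $\rho M^2$ for a number of rounds exponential in $S$. Further rounds help only logarithmically, and the limiting error is $(\pi^2/6+o(1))\rho^2M^2$.

Two questions remain open here: the exact floor at a fixed value of $\rho$, and the optimal error below the polynomial threshold on $T$ in Theorem 1.
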